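# Exact minimal k-point random trees: fast computation and asymptotic normality under light trimming

Claude

*Autonomous unpublished manuscript*

Abstract— **Consider $n$ i.i.d. points in $[0,1]^d$, $d\ge2$, whose density $f$ is bounded above and away from zero. Give an edge $e$ the weight $|e|^\gamma$, $0<\gamma<d$. Finding the lightest tree on $k$ of the points ($k$-MST) is NP-hard in the worst case, already in the plane with $\gamma=1$. We show that there is an $\alpha_0<1$ such that, for $k\ge\alpha_0n$, the exact $k$-MST can be computed in $O(n\log n)$ expected real-arithmetic operations. For $k=\lfloor\alpha n\rfloor$ with $\alpha_0<\alpha<1$, its weight obeys a central limit theorem in every dimension. The value of $\alpha_0$ that we obtain is very close to one. For every $\alpha\in(0,1)$ we also express the a.s. limit of the normalized weight as a trimmed mean. This limit is strictly below the greedy limit of Hero and Michel, so the exact tree is not tightly coverable. As a function of $\alpha$, it determines all Rényi entropies of $f$.**

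## I. Introduction

Let $\mathcal X_n=\{x_1,\dots,x_n\}\subset\mathbb R^d$, $d\ge2$. Fix $\gamma\in(0,d)$ and put $\nu=1-\gamma/d$. For a finite set $F$, let $L(F)$ be the least value of $\sum_e|e|^\gamma$ over trees with vertex set $F$, with $L(\emptyset)=0$. The minimal $k$-point spanning tree ($k$-MST) has weight
$$L_k(\mathcal X_n)=\min\{L(S):S\subset\mathcal X_n,\ |S|=k\}.$$
The $r=n-k$ points left out are said to be *rejected*.

Ravi, Sundaram, Marathe, Rosenkrantz and Ravi [2] showed that the problem is NP-hard for $d=2$, $\gamma=1$. Later work has concentrated on approximation, from the geometric schemes of Arora [3] and Mitchell [4] to a recent ratio below 2 in general metrics [5]. For NP-hard network problems on random Euclidean points, the classical positive results, beginning with Karp's [6], are also approximations. Frieze and Pegden [7] showed that a natural class of exact algorithms is inefficient for the random traveling salesman problem.

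Hero and Michel [1] proposed the $k$-MST as a means of rejecting outliers when estimating Rényi entropy. Since the exact tree appeared intractable, they analyzed a greedy approximation that retains the most populated cells of a partition. They suggested that $k$-point weights are multivariate analogues of rank order statistics. They also asked whether the exact graph is "tightly coverable", which would make the greedy approximation asymptotically optimal.

Less is known about exact optima. For tours through uniform points, Aldous and Krikun [8] proved that the normalized length has a limit which is convex in $k/n$. Blanchard, Jacquillat and Jaillet [9] found the order of the planar length for all $k$. Central limit theorems for the ordinary MST, where $k=n$, are due to Alexander [10] and to Kesten and Lee [11]. When a positive fraction of the points is rejected, we know of no earlier exact $k$-MST algorithm of polynomial expected cost, and of no central limit theorem valid in all dimensions.

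For an i.i.d. sample whose density is bounded above and away from zero on $[0,1]^d$, we prove the following.

1. There is an $\alpha_0<1$ such that the exact $k$-MST can be found in $O(n\log n)$ expected operations for every $k\ge\alpha_0n$ (Theorem 1). The algorithm is correct on every input.
2. In this range, with high probability, the $k$-MST weight equals the MST weight minus the sum of the $r$ largest of certain local scores, up to a small error (Lemma 5). It is thus essentially a rank order statistic.
3. For $k=\lfloor\alpha n\rfloor$ with $\alpha_0<\alpha<1$, the weight is asymptotically normal in every dimension (Theorem 2).
4. For every $\alpha\in(0,1)$, the exact tree is asymptotically lighter than the greedy tree and is not tightly coverable. Its limiting weight curve determines the law of $f(x_1)$ (Theorem 3).

Section II collects the known results that we use. Section III gives a deterministic description of minimal $k$-point trees. The algorithm and the theorems are stated in Section IV and proved in Sections V–VII.

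## II. Background

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The closed ball with center $y$ and radius $t$ is $D(y,t)$.

### A. Minimal Spanning Trees

The following facts can be found in [12], [13]. The degrees of an MST are bounded by a constant depending on $d$. Moreover,
$$L(F)\le C_0s^\gamma|F|^\nu\quad\text{if $F$ lies in a cube of side }s,\tag{1}$$
$$|L(F\cup F')-L(F)|\le C|F'|^\nu\quad\text{if }F,F'\subset[0,1]^d.\tag{2}$$

If an edge $uv$ is deleted from an MST of $F$, no shorter edge joins the two remaining parts. This is the *cut property*. It implies that the open ball with diameter $uv$ contains no point of $F$.

The *$t$-graph* of $F$ joins all pairs at distance at most $t$. It has the same components as the forest of MST edges of length at most $t$. If $\kappa_t(F)$ is the number of these components and $F\neq\emptyset$, then
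$$L(F)=\int_0^\infty(\kappa_t(F)-1)\,\gamma t^{\gamma-1}dt.\tag{3}$$
Deleting leaves shows that $L_k(\mathcal X_n)\le L(S)$ whenever $S\subset\mathcal X_n$ and $|S|\ge k$.

### B. Probabilistic Results

Let the sample be i.i.d. with law $P$ and density $f$ on $[0,1]^d$. Steele's theorem [12], applied to conditional laws, gives a constant $\beta=\beta(d,\gamma)\in(0,\infty)$ such that, for each Borel set $A$,
$$L(\mathcal X_n\cap A)/n^\nu\to\beta\int_Af^\nu\quad(a.s.).\tag{4}$$
The greedy limit found in [1], as $n\to\infty$ and the partition is then refined, is
$$G_f(\alpha)=\beta\min_{P(A)\ge\alpha}\int_Af^\nu.$$
The minimum is attained by a set of probability exactly $\alpha$ on which $f$ is largest.

Let $Z$ be a function of independent variables $x_i$, and let $Z^{(i)}$ be any function of those other than $x_i$. Burkholder's inequality for the Doob martingale of $Z$ gives the Efron–Stein type bound
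$$\|Z-EZ\|_q^2\le C_q\sum_i\|Z-Z^{(i)}\|_q^2,\qquad q\ge2.\tag{5}$$
We also use McDiarmid's inequality. If changing one of the $n$ variables changes $Z$ by at most $C$, then $\Pr(|Z-EZ|\ge t)\le2e^{-2t^2/(C^2n)}$.

Finally, for each $t$, the $t$-graph of a homogeneous Poisson process in $\mathbb R^d$ has a.s. at most one infinite component [14, Thm. 3.6].

## III. Minimal k-point Trees

In this section $X$ is an arbitrary set of $n$ points in $[0,m]^d$, where $m$ is a power of 2, and $1\le r=n-k<n$.

Partition the domain into unit *cells*. Two cells are *adjacent* if their closures meet, and connectedness of sets of cells refers to this relation. The cells meeting a connected subset of the domain form a connected set. Points in adjacent cells are at most $2\sqrt d$ apart. A *dyadic cube* is a cube of side at least 1 obtained by repeatedly bisecting the domain.

Put $C_1=(2^{\gamma+\nu}C_0)^{d/\gamma}$ and fix an integer
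$$\rho\ge\max\{8\sqrt d,\ 4\sqrt d\,(2C_1)^{1/d}\}.$$

### A. An Exchange Property

**Definition 1:** A point $y\in X$ is a *spike of height* $\ell>\rho$ if its nearest neighbor is at distance $\ell$, the ball $D(y,2\ell)$ lies in the domain, and every cell meeting the sphere of radius $3\ell/2$ about $y$ is occupied. The set $X$ is *certified* if it has at least $(9^d+2)r$ spikes of height at most $2\rho$.

**Lemma 1:** Let $y$ be a spike of height $\ell$, and let $X\cap D(y,2\ell)\subset S\subset X$. Then $y$ is a leaf of every MST of $S$, and $L(S)=L(S\setminus\{y\})+\ell^\gamma$.

*Proof of Lemma 1*

Let $\Sigma$ consist of the points of $X$ in the cells meeting the sphere. These points belong to $S$ and are linked to one another by edges of length at most $2\sqrt d<\ell$. Radial projection onto the sphere shows that any $u\in S\setminus\{y\}$ is within distance
$$|u-y|-\ell/2+\sqrt d<|u-y|$$
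of $\Sigma$.

Suppose $y$ has tree neighbors $u\ne v$ with $|u-y|\le|v-y|$. Then $u$ and $v$ are joined through $\Sigma$ by edges shorter than $yv$. This contradicts the cut property for $yv$, so $y$ is a leaf. The identity follows by deleting this leaf and, conversely, by attaching $y$ to its nearest neighbor. □

**Lemma 2:** Let $X$ be certified and let $S$ attain $L_k(X)$. For every nonempty $A\subset X\setminus S$ and every $z\in S$,
$$L(A\cup\{z\})>\rho^\gamma|A|.\tag{6}$$

*Proof of Lemma 2*

Spikes are more than $\rho$ apart, so a rejected point lies within distance $4\rho$ of at most $9^d$ of them. Hence at least $2r$ spikes satisfy the hypothesis of Lemma 1. They are leaves of the MST of $S$, with edges longer than $\rho$.

Delete $|A|$ of these leaves, sparing $z$, and attach an MST of $A\cup\{z\}$. The result is a tree on $k$ points, and it is lighter than $L(S)$ if (6) fails. □

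### B. A Covering Lemma

**Definition 2:** A *hole* is a dyadic cube at least half of whose cells are empty. A set $A\subset X$ is *admissible* if each of its points lies in a hole and is at distance more than $\rho$ from $X\setminus A$.

In particular, each empty cell is a hole.

**Lemma 3:** If $X$ is certified and $S$ attains $L_k(X)$, then $X\setminus S$ is admissible.

*Proof of Lemma 3*

Let $x$ be rejected, let $z$ be a nearest point of $S$, and put $t=|x-z|$. Taking $A=\{x\}$ in (6) gives $t>\rho$.

Next let $A$ consist of all points of $X$ at distance less than $t$ from $x$. These are all rejected, so (1) and (6) give
$$\rho^\gamma|A|<C_0(2t)^\gamma(2|A|)^\nu,\qquad\text{that is,}\qquad|A|<C_1(t/\rho)^d.$$
Take the dyadic cube containing $x$ whose side lies in $[t/(4\sqrt d),\,t/(2\sqrt d))$. All points of $X$ in this cube belong to $A$. By the choice of $\rho$ it has at least $2C_1(t/\rho)^d$ cells, so it is a hole. □

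### C. A Decomposition Lemma

Mark each cell whose index is within sup-distance $\rho+1$ of a cell of a hole. The connected components of the marked cells are the *blocks*. Write $|B|$ for the number of cells in a block $B$, and put $n_B=|X\cap B|$.

Maximal holes are disjoint, and each lies in one block. Therefore
$$\text{every block $B$ has at least $\theta|B|$ empty cells,}\qquad\theta=\tfrac12(2\rho+3)^{-d}.\tag{7}$$

Every point within distance $\rho$ of a hole lies in the block of that hole. Thus $A$ is admissible exactly when it is a union of admissible subsets of the separate blocks, and admissibility can be tested inside each block. An admissible set contains all or none of the points of a cell, so $B$ has at most $2^{|B|}$ admissible subsets.

**Lemma 4:** For every admissible $A$,
$$L(X)-L(X\setminus A)=\sum_B\big[L(X\cap B)-L((X\cap B)\setminus A)\big].\tag{8}$$
Also, every MST edge of $X\setminus A$ either has length at most $2\sqrt d$ or has both ends in one block.

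*Proof of Lemma 4*

Let $F\subset X$ contain every point of $X$ outside the holes. Then every cell outside the holes contains a point of $F$. Call an edge *local* if its ends lie in equal or adjacent cells, or in the same block.

*Step 1: reduction to local edges.* Let $uv$ be an MST edge of $F$. Suppose first that the segment $uv$ meets no hole. The cells it meets then provide a path from $u$ to $v$ of local edges of length at most $2\sqrt d$. By the cut property, $|u-v|\le2\sqrt d$.

Suppose instead that the segment meets a hole. Then each of its points is within $2\sqrt d$ of a hole. This is clear if $|u-v|\le2\sqrt d$. For a longer edge, a point of the segment more than $\sqrt d$ from both ends lies in a cell inside the open ball with diameter $uv$. That cell has no point of $F$, so it lies in a hole. In both cases all cells met by the segment are marked, and hence belong to one block.

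This proves the last assertion of the lemma. It also shows that for $t>\rho$, discarding nonlocal edges does not change the components of the $t$-graph of $F$.

*Step 2: boundaries are connected.* If a block is the whole domain, (8) is trivial. Otherwise fix a block $B$ and a component $Y$ of its complement. Let $\partial_Y$ be the set of cells of $B$ adjacent to $Y$. We show that $\partial_Y$ is connected, using Timár's argument [15].

Every closed walk of cells is a sum of triangles modulo 2. Indeed, triangles reduce diagonal steps to axis-parallel steps, and a unit square is a sum of two triangles.

Suppose $\partial_Y$ splits into nonempty, mutually nonadjacent parts $Z_1,Z_2$. Each triangle then has zero or two edges between $Y$ and $Z_1$. However, there is a closed walk from $Z_1$ through $Y$ to $Z_2$ and back through $B$, and it has exactly one such edge. This is a contradiction.

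*Step 3: counting components.* Let $t>\rho$. The cells of $\partial_Y$ lie outside the holes. By Step 2, their points are connected in the $t$-graph of $F\cap B$.

A path of local edges that leaves $B$ stays in one component $Y$ until it returns. It leaves and returns through $\partial_Y$, so the excursion can be rerouted inside $B$. Consequently
$$\kappa_t(F)=\kappa_t(F\cap B)+\kappa',$$
where $\kappa'$ counts the components that do not meet $B$. Only the sets $\partial_Y$ send local edges out of $B$, so $\kappa'$ does not depend on the points in the holes of $B$.

It follows that, for admissible $A_B\subset F\cap B$,
$$\kappa_t(F)-\kappa_t(F\setminus A_B)=\kappa_t(F\cap B)-\kappa_t((F\cap B)\setminus A_B).$$
For $t\le\rho$ the same identity holds, since both sides equal $\kappa_t(A_B)$. Integrate using (3), and remove the sets $A\cap B$ one block at a time. □

Let $s_B(j)$ be the largest value of the bracket in (8) over admissible $j$-point subsets of $B$, or $-\infty$ if there is none. For certified $X$, Lemmas 3 and 4 give
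$$L_k(X)=L(X)-\max\Big\{\sum_Bs_B(j_B):\ \sum_Bj_B=r\Big\}.\tag{9}$$

Let $\bar s_B$ be the least concave majorant of $s_B$ on the interval from 0 to the largest feasible $j$. We call its increments $\bar s_B(j)-\bar s_B(j-1)$ the *scores* of $B$. Pool the scores of all blocks, with multiplicity. Let $\hat\lambda$ be the $r$th largest, and let $T_r$ be the sum of the $r$ largest. These exist when $X$ is certified, by (9).

**Lemma 5:** Let $X$ be certified and put $w=\max_B(|B|+n_B)$. Then
$$0\le L_k(X)-\big(L(X)-T_r\big)\le C_0w^{d+2}.\tag{10}$$
Given the tables $s_B$, a maximizer in (9) can be found in $O(n\log n+w^C)$ operations.

*Proof of Lemma 5*

The left inequality follows from (9) and $s_B\le\bar s_B$.

Consider the maximizers of $s_B(j)-\hat\lambda j$. Summed over the blocks, the smallest maximizers total less than $r$, and the largest total at least $r$. Switching blocks one at a time gives maximizers $j_B^*$ whose total $r^*$ lies in $[r-w,r]$. They satisfy
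$$\sum_Bs_B(j_B^*)=T_r-\hat\lambda(r-r^*).$$
The corresponding retained set has at least $k$ points. By (1), $\hat\lambda\le\max_BL(X\cap B)\le C_0w^{d+1}$. This proves (10).

For the algorithm we use a standard proximity argument, as in [16]. Choose a maximizer $(j_B)$ in (9) that differs from $(j_B^*)$ in as few blocks as possible. The nonzero differences, and their total, lie in $[-w,w]$.

Order these differences as follows. While both signs remain, take a negative term if the current sum is positive, and a positive term otherwise. Then take the remaining terms. All partial sums lie in $[-w,w]$.

If there were more than $2w$ terms, two partial sums would coincide. Resetting the intervening blocks to $j_B^*$ would preserve the constraint without lowering the objective. Hence at most $2w$ blocks differ.

For each nonzero integer $i\in[-w,w]$, list the $2w$ blocks with the largest finite values of $s_B(j_B^*+i)-s_B(j_B^*)$, or all such blocks if there are fewer. A change by $i$ in a block outside this list can be moved, without loss, to an unchanged block in the list. It therefore suffices to run dynamic programming over the at most $4w^2$ listed blocks. The tables have $O(n)$ entries in all, so the remaining work is sorting. □

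## IV. Exact Algorithm and Limit Theorems

From now on $\mathcal X_n$ is i.i.d. with density $f$ on $[0,1]^d$. Theorems 1 and 2 assume
$$0<a\le f\le b<\infty.\tag{11}$$
Let $\mu\ge1$ be a large constant, depending on $d,\gamma,a$, which is fixed in Section V.

**Exact k-MST Algorithm**

1. Let $m$ be the largest power of 2 with $m^d\le n/\mu$, and sort $X=m\mathcal X_n$ into cells.
2. If $n<\mu$ or $X$ is not certified, examine all $k$-point subsets and stop.
3. Find the holes and blocks. Tabulate each $s_B$ by examining the admissible subsets of $B$.
4. If $r>0$, solve (9) by Lemma 5 and reject the corresponding points.
5. Return an MST of the remaining points.

We count arithmetic operations, comparisons and evaluations of $|e|^\gamma$ at unit cost.

**Theorem 1:** The algorithm returns an exact $k$-MST on every input. There are $\alpha_0<1$ and $C$, depending only on $d,\gamma,a,b$, such that under (11) its expected number of operations is at most $Cn\log n$ whenever $n\ge2$ and $\alpha_0n\le k\le n$.

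**Theorem 2:** Assume (11), fix $\alpha\in(\alpha_0,1)$, and let $k=\lfloor\alpha n\rfloor$. For large $n$,
$$c\,n^{1-2\gamma/d}\le\operatorname{var}L_k(\mathcal X_n)\le C\,n^{1-2\gamma/d}.$$
Moreover, as $n\to\infty$,
$$\frac{L_k(\mathcal X_n)-EL_k(\mathcal X_n)}{\sqrt{\operatorname{var}L_k(\mathcal X_n)}}\ \Longrightarrow\ \mathcal N(0,1).$$

The last theorem holds for every $\alpha$. Partition the unit cube into cubes of side $1/M$, and let $A_{n,M}$ be the union of those that contain a vertex of the $k$-MST. In the terminology of [1], the tree is *tightly coverable* if, for each $\epsilon>0$ and all large $M$,
$$\limsup_n\,(|\mathcal X_n\cap A_{n,M}|-k)/n\le\epsilon\quad(a.s.).$$

**Theorem 3:** There is an unbounded random variable $\Lambda\ge0$ of mean $\beta$, whose law depends only on $d$ and $\gamma$, with the following property. Let $f$ be a bounded density on $[0,1]^d$. Take $\Lambda$ independent of $x_1$, and let $q_f$ be the quantile function of $\Lambda f(x_1)^{-\gamma/d}$. Then, for every $\alpha\in(0,1)$,
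$$L_{\lfloor\alpha n\rfloor}(\mathcal X_n)/n^\nu\to J_f(\alpha):=\int_0^\alpha q_f(t)\,dt\quad(a.s.).\tag{12}$$
Furthermore:

(i) $J_f(\alpha)<G_f(\alpha)$, and the exact $k$-MST is not tightly coverable.

(ii) The function $J_f$ and the law of $f(x_1)$ determine each other.

Some remarks will clarify the scope of these results.

1. A small rejected fraction does not by itself remove worst-case hardness. Given any instance, guess one vertex of the optimal tree, add many coincident copies of it, and increase $k$ by the same number.
2. Our constants make $1-\alpha_0$ extremely small. We do not claim that Theorems 1 and 2 reach the trimming levels used in practice.
3. Theorem 2 shows that the relative fluctuations have order $n^{-1/2}$. It is centered at the mean and makes no claim about bias.
4. The greedy limit is what (12) becomes when $\Lambda$ is replaced by its mean. For uniform $f$ the greedy curve is linear in $\alpha$, whereas the exact curve is not.
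5. The law of $f(x_1)$ determines the Shannon entropy and every Rényi entropy of $f$. For orders in $[\nu,1)$, (12) gives the direct formula
$$\int_0^1J_f'(\alpha)^z\,d\alpha=E[\Lambda^z]\int f^{1-z\gamma/d},\qquad0<z\le1.$$

## V. Proof of Theorem 1

We show in Lemma 6 that blocks are small, and in Lemma 7 that spikes are plentiful. In this section and the next we work with $X=m\mathcal X_n$, so that $\mu\le n/m^d<2^d\mu$.

For a sample of at least $n/2$ points, any $j$ specified cells are all empty with probability at most $p^j$, where $p=e^{-a\mu/2}$. Fix $\mu$ so large that
$$4e3^d(2p^\theta)^{1/2}\le\tfrac12\qquad\text{and}\qquad2p^{1/4}\le\tfrac13.\tag{13}$$

**Lemma 6:** Consider a sample of $n$ or $n-1$ points. Let $B$ be the block containing a given cell, with $B=\emptyset$ if there is none. For every $q$,
$$E\big[4^{|B|}(1+n_B)^q\big]\le C_q.$$

*Proof of Lemma 6*

At most $(e3^d)^j$ connected sets of $j$ cells contain the given cell. By (7), each is a block with probability at most $(2p^\theta)^j$. The number of sample points in such a set is binomial with mean at most $Cj$. By the Cauchy–Schwarz inequality, the expectation is at most
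$$1+C_q\sum_{j\ge1}j^q\big[4e3^d(2p^\theta)^{1/2}\big]^j,$$
which is finite by (13). □

Summing over cells gives $Ew^q\le C_qn$ for every $q$.

The next definition isolates spikes whose surroundings cannot be rejected. Fix $\delta\in(0,1/2)$ and $h>\rho+\delta$. Consider the dyadic cubes $Q$ whose side is the least power of 2 exceeding $16h$. In each, let $o$ be the center of a fixed cell touching the center of $Q$. We call $Q$ a *well* if the following conditions hold.

(a) The ball $D(o,h)$ contains exactly one sample point $y$, this point satisfies $|y-o|<\delta$, and $D(o,h+\delta)$ contains another sample point.

(b) Every cell of $Q$ not meeting $D(o,h)$ is occupied.

(c) No dyadic cube strictly containing $Q$ is a hole.

**Lemma 7:** For large $n$, the expected number of wells is at least $c(h,\delta)\,n$. The central point $y$ of a well is a spike of height $\ell_y\in(h-\delta,h+2\delta)$. The set $\{y\}$ is admissible, and no admissible set contains any other point of $D(y,2\ell_y)$.

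*Proof of Lemma 7*

For some $j$, a unit-rate Poisson process in $Q$ has exactly $j$ points and satisfies (a) and (b) with positive probability. On $j$-point configurations, (11) bounds from below the density of the law of $X\cap Q$ with respect to this process. So the same event has probability at least $c$ for $X$.

Condition on such a configuration. A strictly larger dyadic cube, with $M$ cells, can be a hole only if at least $M/4$ of its cells outside $Q$ are empty. Hence (c) fails with conditional probability at most $\sum_{M\ge1}(2p^{1/4})^M\le1/2$. Since there are at least $cn$ cubes $Q$, the first assertion follows.

The bounds on $\ell_y$ follow from (a), and $D(y,2\ell_y)\subset Q$. Since $h>8\sqrt d$, the cells meeting the sphere of radius $3\ell_y/2$ about $y$ miss $D(o,h)$. Thus $y$ is a spike. It is alone in its dyadic cube of side 2, which is therefore a hole. So $\{y\}$ is admissible.

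Finally, consider the cells meeting $Q\setminus D(o,h+\sqrt d)$. They are occupied and form a connected set. Every sample point of $D(y,2\ell_y)$ other than $y$ is within $2\sqrt d$ of a sample point in these cells. An admissible set containing such a point must therefore contain all the points in these cells.

There are at least $(16h)^d-(3h)^d$ of these cells. On the other hand, $Q$ has at most $(3h)^d$ empty cells, so by (c) at most $2(3h)^d$ of its cells lie in holes. No such admissible set exists. □

*Proof of Theorem 1*

Correctness follows from (9).

Apply Lemma 7 with $h=7\rho/4$ and $\delta=1/4$. The expected number of these wells, whose heights lie in $(3\rho/2,2\rho)$, is at least $c_1n$.

Let $Z$ count all spikes of height at most $2\rho$. Moving one sample point changes $Z$ by a bounded amount, because spikes are $\rho$-separated and each is determined by a ball of radius $4\rho$. By McDiarmid's inequality,
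$$\Pr(Z<c_1n/2)\le2e^{-c_2n}.$$

Choose $\alpha_0<1$ so that
$$(9^d+2)(1-\alpha_0)\le c_1/2,\qquad\binom nr\le e^{c_2n/2}\ \text{ for all }r\le(1-\alpha_0)n.$$
For large $n$ and $k\ge\alpha_0n$, the set $X$ then fails to be certified with probability at most $2e^{-c_2n}$. The exhaustive search takes $O(n^2\binom nr)$ operations, so its expected cost is $o(1)$. Paying for exhaustive search with a sufficiently rare event is a familiar device; see [17].

Sorting the points into cells takes $O(n\log n)$ operations. Spikes, holes and blocks are then found in $O(n)$ operations, using bounded neighborhoods and counts along the dyadic tree. Tabulating $s_B$ takes $O(4^{|B|}(1+n_B)^2)$ operations, so all the tables together have expected cost $O(n)$ by Lemma 6. Step 4 has expected cost $O(n\log n)$ by Lemmas 5 and 6.

By Lemma 4, Step 5 needs only the pairs within distance $2\sqrt d$ and the pairs in a common block. Their expected number is $O(n)$, so Kruskal's algorithm has expected cost $O(n\log n)$. Bounded values of $n$ are absorbed into $C$. □

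## VI. Proof of Theorem 2

We first replace the constraint on the number of rejected points by a deterministic price per point, as in the classical analysis of the trimmed mean [18]. We then bound the variance of the resulting statistic from below and approximate it by a sum over cubes.

For $\lambda\ge0$, let $N(\lambda)$ be the number of scores exceeding $\lambda$. Define
$$\Phi(\lambda)=\sum_{\text{scores }\sigma}(\sigma-\lambda)^+=\sum_B\max_j\,[s_B(j)-\lambda j],\qquad K(\lambda)=L(X)-\Phi(\lambda).$$
The right derivative of $K$ is $N$. By Lemma 4, $K(\lambda)$ is the minimum of $L(X\setminus A)+\lambda|A|$ over admissible sets $A$.

For given $h,\delta$, let $\mathcal Y$ be the set of central points of wells. Lemmas 1 and 7 give
$$K(\lambda)=K_0(\lambda)+\sum_{y\in\mathcal Y}\min(\ell_y^\gamma,\lambda).\tag{14}$$
Here $K_0(\lambda)$ is the minimum of $L(X\setminus(\mathcal Y\cup A))+\lambda|A|$ over admissible $A$ disjoint from $\mathcal Y$. Since $K_0$ is concave,
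$$N(\lambda)-N(\lambda')\ge|\{y\in\mathcal Y:\lambda<\ell_y^\gamma\le\lambda'\}|,\qquad\lambda<\lambda'.\tag{15}$$

Write $X=X'\cup\{x\}$, where $x$ is the last sample point, and let $B(x)$ be the block of $X'$ containing $x$, if any. Inserting $x$ creates no hole and destroys only holes containing $x$. It therefore replaces $B(x)$ by blocks contained in it and leaves all other scores unchanged.

The resulting changes in $\Phi(\lambda)$ and $N(\lambda)$ are bounded by a fixed polynomial in $|B(x)|$ and $n_{B(x)}$. By Lemma 6 and (5), uniformly in $\lambda\ge0$,
$$\|N(\lambda)-EN(\lambda)\|_q\le C_q\sqrt n.\tag{16}$$

Put $\lambda_n=\inf\{\lambda\ge0:EN(\lambda)\le r\}$. By (15) and the choice of $\alpha_0$, we have $EN((3\rho/2)^\gamma)\ge c_1n>r$. Also $EN(\lambda)\le E\Phi(0)/\lambda\le Cn/\lambda$. Since $r/n\to1-\alpha>0$, for large $n$ we obtain
$$(3\rho/2)^\gamma\le\lambda_n\le C.\tag{17}$$
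Write $K=K(\lambda_n)$.

**Lemma 8:** $\|L_k(X)-K+r\lambda_n\|_2=o(\sqrt n)$.

*Proof of Lemma 8*

Fix a small $\epsilon>0$. Applying (15) and Lemma 7 for finitely many pairs $(h,\delta)$ gives
$$EN(\lambda)-EN(\lambda+\epsilon/2)\ge c_\epsilon n,$$
uniformly on any fixed compact subinterval of $[\rho^\gamma,\infty)$. Hence
$$EN(\lambda_n-\epsilon)\ge r+c_\epsilon n,\qquad EN(\lambda_n+\epsilon)\le r-c_\epsilon n.$$
By (16), outside an event whose probability is smaller than any power of $1/n$, the set $X$ is certified and $|\hat\lambda-\lambda_n|\le\epsilon$. The quantities in the lemma are polynomially bounded, so the exceptional event can be ignored.

Since $T_r=r\hat\lambda+\Phi(\hat\lambda)$, the definition of $\lambda_n$ gives
$$0\le r\lambda_n+\Phi(\lambda_n)-T_r=\int_{\lambda_n}^{\hat\lambda}(N(\lambda)-r)\,d\lambda\le\int_{\lambda_n-\epsilon}^{\lambda_n+\epsilon}|N(\lambda)-EN(\lambda)|\,d\lambda.$$
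The last integral has $L^2$ norm at most $C\epsilon\sqrt n$. The error in (10) has $L^2$ norm $o(\sqrt n)$, because $Ew^q\le C_qn$ for every $q$. Let $\epsilon\to0$. □

**Lemma 9:** For large $n$, $\operatorname{var}K\ge cn$.

*Proof of Lemma 9*

We use the conditioning method of Avram and Bertsimas [19]. Take $h=5\rho/4$ and $\delta=1/4$. By (17), $\ell_y^\gamma<\lambda_n$ for all $y\in\mathcal Y$.

Condition on the set of wells, the labels of their central points, and the positions of all other points. Moving a central point within distance $\delta$ of its $o$ changes neither the occupied cells, nor the wells, nor $K_0$. The central points are thus conditionally independent, each with its original law restricted to this small ball.

The height $\ell_y$ is a 1-Lipschitz function of $y$. It decreases by $\delta/2$ when $y$ moves a distance $\delta/2$ from $o$ toward the nearest other point. On the balls of radius $\delta/8$ about these two positions, its values therefore differ by at least $\delta/4$.

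By (11), both balls have conditional probability at least $c$. So $\ell_y^\gamma$ has conditional variance at least $c$. Now (14) and Lemma 7 give $\operatorname{var}K\ge cE|\mathcal Y|\ge cn$. □

It suffices to prove asymptotic normality along subsequences on which $n/m^d$ converges, and we restrict to such a subsequence.

For a dyadic cube $Q$ of side $R$, let $K_Q$ be the statistic $K$ computed from $X\cap Q$, with $Q$ as the domain and the same $\rho$ and $\lambda_n$. Put $U=\sum_QK_Q$. Approximation by such sums is used in [20]. The appeal to uniqueness of the infinite component below follows [11].

**Lemma 10:** We have $\operatorname{var}K\le Cn$ and
$$\lim_{R\to\infty}\limsup_n\,n^{-1}\operatorname{var}(K-U)=0.$$

*Proof of Lemma 10*

Let $Q$ be the cube of side $R$ containing $x$. By (5), it suffices to prove two facts about the increments caused by inserting $x$. The increments of $K$ and $K_Q$ must be bounded in $L^2$, and their difference must tend to zero in $L^2$ as $n\to\infty$ and then $R\to\infty$.

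Consider $\Phi$ first. The block of $x$ computed in $Q$ is contained in $B(x)$, so both increments have bounded moments of all orders. They agree if $B(x)\subset Q$. By Lemma 6 and (11), the probability that this inclusion fails tends to zero as $R\to\infty$.

Now consider $L$. Let $c_t(F)$ count the components of the $t$-graph of $F$ that meet $D(x,t)$, and set $c_t(\emptyset)=1$. A packing argument gives $c_t(F)\le3^d$. By (3),
$$L(F\cup\{x\})-L(F)=\int_0^\infty(1-c_t(F))\,\gamma t^{\gamma-1}dt.$$

For both $F=X'$ and $F=X'\cap Q$ we have
$$\Pr(c_t(F)\ne1)\le Ce^{-ct^d}.\tag{18}$$
Indeed, $c_t=1$ if $t$ exceeds the diameter of the relevant domain. For smaller $t$, divide that domain into equal cubes of side between $t/(4\sqrt d)$ and $t/(2\sqrt d)$. Then $c_t=1$ whenever the boundedly many cubes meeting $D(x,t)$ are all occupied.

Minkowski's inequality and (18) give the required $L^2$ bound. By dominated convergence, it remains to show that $\Pr(c_t(X')\ne c_t(X'\cap Q))\to0$ for each fixed $t$.

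Fix $s>2t$, and suppose that $D(x,s)\subset Q$ and $X'\cap Q\ne\emptyset$. These conditions hold with probability tending to one as $R\to\infty$. The two counts can then differ only if two distinct components of the $t$-graph of $X'\cap D(x,s)$ both meet $D(x,t)$ and leave $D(x,s-t)$.

By Lebesgue differentiation, as $n\to\infty$ the configuration in $D(x,s)$, seen from $x$, converges in total variation to a mixture of homogeneous Poisson processes. For each such process the event just described decreases with $s$. Its intersection over all $s$ would produce two infinite components. Its probability therefore tends to zero as $s\to\infty$. □

*Proof of Theorem 2*

Fix $R$ large. By Lemmas 9 and 10, $\operatorname{var}U$ has order $n$. Note also that $|K_Q|\le C_R|X\cap Q|$.

Extend the sample to an infinite sequence, keeping $m$ and $\lambda_n$ fixed, and let $U_j$ be the value of $U$ on the first $j$ points. Two inserted points interact only if they fall in the same cube $Q$, which has probability $O(1/n)$. For $j\le2n$, the first differences of $EU_j$ are thus $O(1)$ and the second differences are $O(1/n)$. Hence, for a bounded sequence $b_n$ and $|j-n|\le n/2$,
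$$E(U_j-U_n)=b_n(j-n)+O((j-n)^2/n).$$

In the same range, (5) gives $\operatorname{var}(U_j-U_n)\le C_R|j-n|$. Each of the $|j-n|$ points belonging to only one sample contributes $O(1)$ to this bound. Each common point contributes $O(|j-n|/n)$, since it matters only if its cube contains one of those points.

Let $\tau$ be an independent Poisson variable with mean $n$. The event $|\tau-n|>n/2$ has exponentially small probability, so
$$\|U_\tau-b_n(\tau-n)-U_n\|_2=o(\sqrt n).$$
The variable $U_\tau-b_n\tau$ is a sum of $O(n)$ independent terms, one for each $Q$, with bounded fourth moments. Its variance has order $n$. By Lyapunov's theorem it is asymptotically normal after standardization, and so is $U$.

Letting $R\to\infty$ in Lemma 10 gives the same conclusion for $K$. Lemma 8 transfers it, with the variance bounds, to $L_k(X)$. Finally, $L_k(\mathcal X_n)=m^{-\gamma}L_k(X)$, and $m$ has order $n^{1/d}$. □

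## VII. Proof of Theorem 3

The existence of the limit rests on a subdivision argument of the kind used for tours in [8]. We now put $X=n^{1/d}\mathcal X_n$ and define
$$H_\lambda(F)=\min_{S\subset F}\,[L(S)+\lambda|F\setminus S|],\qquad H_\infty=L.$$
For large $R$, divide the domain into $M^d$ equal cubes $Q$, where $M=\lfloor n^{1/d}/R\rfloor$.

**Lemma 11:** There is a random variable $\mathcal E$, with $E\mathcal E\le\epsilon(R)n$ for large $n$ and $\epsilon(R)\to0$, such that
$$\Big|L(S)-\sum_QL(S\cap Q)\Big|\le\mathcal E\quad\text{for all }S\subset X.$$
Consequently the same bound holds for $|H_\lambda(X)-\sum_QH_\lambda(X\cap Q)|$, for all $\lambda\in[0,\infty]$.

*Proof of Lemma 11*

By (1), joining the local trees costs at most $C_0n^{\gamma/d}M^{d\nu}$.

Conversely, let $e_Q$ be the number of MST edges of $S$ leaving $Q$. The pieces of that tree inside $Q$ can be joined at cost $C_0(n^{1/d}/M)^\gamma e_Q^\nu$. By Hölder's inequality, the total cost is at most $C_0n^{\gamma/d}(\sum_Qe_Q)^\nu$.

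Let $n_\partial$ count the sample points within $\sqrt R$ of the boundaries of the cubes. Degrees are bounded and $L(S)\le C_0n$, so
$$\sum_Qe_Q\le C(n_\partial+nR^{-\gamma/2}).$$
Take $\mathcal E=Cn^{\gamma/d}(M^d+n_\partial+nR^{-\gamma/2})^\nu$. Since $En_\partial\le Cn/\sqrt R$, Jensen's inequality gives the bound on its mean. □

*Proof of Theorem 3*

*The penalized limit.* Let $h_R(\lambda,u)$ be $R^{-d}$ times the mean of $H_\lambda$ for a Poisson process of intensity $u$ in $[0,R]^d$. Then
$$n^{-1}\sum_QH_\lambda(X\cap Q)\to\int h_R(\lambda,f(x))\,dx\quad\text{in }L^1.$$
The means converge by Lebesgue differentiation and Poisson approximation, and the variance is $O(1/n)$ by (5).

Taking $f=1$ and using Lemma 11 shows that $h_R(\lambda,1)$ converges as $R\to\infty$, uniformly in $\lambda\in[0,\infty]$. Call the limit $h(\lambda)$. It is concave and nondecreasing, satisfies $0\le h(\lambda)\le\lambda$, and tends to $\beta$ as $\lambda\to\infty$.

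Define $\Lambda$ by $\Pr(\Lambda>\lambda)=h'(\lambda+)$. Then $h(\lambda)=E\min(\Lambda,\lambda)$ and $E\Lambda=\beta$. Scaling gives
$$h_R(\lambda,u)=u^\nu h_{Ru^{1/d}}(\lambda u^{\gamma/d},1).$$
With $V=\Lambda f(x_1)^{-\gamma/d}$, dominated convergence and Lemma 11 now yield
$$H_\lambda(X)/n\to\int f^\nu h(\lambda f^{\gamma/d})=E\min(V,\lambda)\quad\text{in }L^1.\tag{19}$$
By monotonicity in $\lambda$, this convergence is uniform on compact intervals, in probability.

For $f=1$ and any fixed $\lambda$, Lemmas 1 and 7 provide at least $cn$ MST leaves, in expectation, with edge weight above $\lambda+1$. Deleting them shows that $h(\lambda)<\beta$. Thus $\Lambda$ is unbounded.

*The constrained limit.* For every $\lambda\ge0$ we have $L_k(X)\ge H_\lambda(X)-\lambda r$.

For the reverse bound, let $\lambda^*\ge0$ maximize $\sum_QH_\lambda(X\cap Q)-\lambda r$. Comparison with $\lambda=0$, together with (1), gives $\lambda^*\le C_0n/r$, which is bounded. As in Lemma 5, switch minimizers one cube at a time. This gives minimizers at price $\lambda^*$ that reject between $r-\max_Q|X\cap Q|$ and $r$ points in all. Hence
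$$L_k(X)\le H_{\lambda^*}(X)-\lambda^*r+\lambda^*\max_Q|X\cap Q|+2\mathcal E.$$
The maximum is $o(n)$ in probability. Letting $n$ and then $R$ tend to infinity, (19) gives
$$L_k(X)/n\to\max_{\lambda\ge0}\,[E\min(V,\lambda)-\lambda(1-\alpha)]=\int_0^\alpha q_f$$
in probability. The maximum is attained at $\lambda=q_f(\alpha)$.

Almost sure convergence follows by Rhee's argument [21]. By (2), changing $j$ sample points changes $L_k(\mathcal X_n)$ by at most $Cj^\nu$. Apply McDiarmid's inequality to the Hamming distances from the sets on which $L_k$ is at most, or at least, its median. This shows that a deviation of $\epsilon n^\nu$ from the median has exponentially small probability. The Borel–Cantelli lemma completes the proof of (12).

*Assertion (i).* Let $A$ attain $G_f(\alpha)$, with $P(A)=\alpha$. By independence, $G_f(\alpha)=E[V;x_1\in A]$. On the other hand, $J_f(\alpha)$ is the minimum of $E[V;\Omega]$ over events $\Omega$ of probability $\alpha$.

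On $\{x_1\in A\}$ the variable $V$ is unbounded. Exchange a small part of this event, on which $V$ is very large, for an equally probable part of its complement on which $V$ is smaller. The expectation strictly decreases, so $J_f(\alpha)<G_f(\alpha)$.

Suppose the exact tree were tightly coverable. For fixed $M$, the set $A_{n,M}$ has finitely many possible values and contains at least $k$ sample points. So a.s. $P(A_{n,M})\ge\alpha$ for large $n$. By (2) and (4), we would obtain $J_f(\alpha)\ge G_f(\alpha)-C\epsilon^\nu$ for every $\epsilon>0$. This contradicts the strict inequality.

*Assertion (ii).* The law of $f(x_1)$ determines $J_f$ by (12). Conversely, $J_f$ determines the law of $V$. Put $\psi(z)=E[\Lambda^z;\Lambda>0]$. For real $t$,
$$E[V^{it};V>0]=\psi(it)\,E\big[f(x_1)^{-it\gamma/d}\big].$$
The function $\psi$ is continuous on $0\le\operatorname{Re}z\le1$ and analytic inside, and $\psi(1)=\beta>0$. By the reflection principle it cannot vanish on an interval of the imaginary axis. The characteristic function of $\log f(x_1)$ is therefore determined on a dense set, and hence everywhere. □

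## VIII. Conclusion

For densities bounded above and away from zero on the cube, a $k$-MST that rejects a sufficiently small fraction of the sample can be computed exactly in $O(n\log n)$ expected operations. When that fraction is fixed, its weight behaves as a trimmed sum of local scores and is asymptotically normal in every dimension. At every fixed trimming fraction, the exact tree is asymptotically lighter than the greedy tree. Whether Theorems 1 and 2 extend to all $\alpha\in(0,1)$ remains open. Our decomposition relies on the component formula (3) and does not cover tours or Steiner trees.
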